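# Which Design Specifications Obstruct the Synthesis of Inductive Expertise?

Claude

*Autonomous unpublished manuscript*

Osherson, Stob, and Weinstein found five design specifications that obstruct the synthesis of inductive inference machines, and asked for a common explanation. We give one, and prove a converse for a general class of specifications. Suppose that a specification can be met on every finite problem, survives the removal of a tag from the data, and has a complete $\Pi_4$ test (for functions) or $\Pi_3$ test (for r.e. languages). Then it obstructs synthesis if and only if it restricts ordinary learning power. If it does not, a single compiler enforces it without reading any problem description. Both arithmetical levels are optimal. We also show that memory limitation obstructs synthesis even from lists of total functions, and that the best success probability of a randomized synthesizer confined to $n$ listed indices is $1/(1+1/2+\cdots+1/n)$.

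*Contents.* 1. Preliminaries. 2. Settings and specifications. 3. Compactness. 4. The dichotomy. 5. Six specifications and one argument. 6. Decidable descriptions. 7. Exactness of the levels. 8. Lists of bounded length. 9. Concluding remarks.

A synthesizer turns the description of an inference problem into a machine that solves it. Osherson, Stob, and Weinstein (1988; henceforth OSW88) studied what happens when the machine must also be direct, text-efficient, consistent, reliable, or memory-limited. For each requirement they constructed a set of descriptions such that

- synthesis is possible when the requirement is waived;
- each described problem has a solution that meets the requirement;
- no synthesizer produces such solutions.

Their paper ends by asking for a shared property from which these five results follow. Section 5 supplies such a property. Our main result, Theorem 4A, goes further. For every specification satisfying its three hypotheses, the existence of such a set is equivalent to a classical condition that makes no mention of synthesizers: some identifiable collection has no machine meeting the specification.

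Negative results on synthesis go back to Jantke (1979). Kapur and Bilardi (1992) and Baliga, Case, and Jain (1999) treat synthesis for families of languages. The closest work is that of Zilles (2001a, 2001b, 2002), who showed that very simple classes can resist synthesis, and that standard criteria of function inference remain separated when only finite classes are described. These results concern particular criteria, whereas ours quantify over specifications.

Our main step adapts the Rice–Shapiro argument, in relativized form (see Rogers, 1967). Quantifier counting already appears in several proofs of OSW88, and Beros (2014) locates learnability itself in the arithmetical hierarchy. The universal collection of Section 4 resembles the self-learning classes of Case and Kötzing (2011).

## 1. Preliminaries

We use the notation of OSW88 and of Osherson, Stob, and Weinstein (1986; henceforth OSW86). Thus $\phi_i$ is the $i$th partial recursive function, $W_i$ is its domain, and $\langle\cdot,\cdot\rangle$ is a recursive bijection from $N\times N$ to $N$. SEQ is the set of finite sequences, and $\wedge$ is concatenation.

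A *machine* is a partial recursive function from SEQ to $N$. A *text* for $L$ is an infinite sequence $t$ with range $L$; its initial segment of length $m$ is $t[m]$. A machine *identifies* $t$ if it is defined on every $t[m]$ and its values converge to an index for $\mathrm{rng}(t)$. It identifies a collection of languages if it identifies all texts for all members.

$\mathrm{RE}_{\rm svt}$ consists of the sets $\{\langle x,f(x)\rangle\mid x\in N\}$ with $f$ total recursive. The *canonical text* for such a set lists it in order of $x$. For $\sigma\in\mathrm{SEQ}$, let $\sigma^*$ be the longest sequence $\langle 0,y_0\rangle,\dots,\langle m-1,y_{m-1}\rangle$ of members of $\mathrm{rng}(\sigma)$, with each $y_x$ least possible. If $\theta$ identifies the canonical text for $L$, then $\lambda\sigma\cdot\theta(\sigma^*)$ identifies $L$.

As in OSW88,
$$[i]=\{W_j\mid j\in W_i\},\qquad [i]_{\rm svt}=[i]\cap \mathrm{RE}_{\rm svt},\qquad \mathrm{SVT}=\{i\mid [i]\subseteq \mathrm{RE}_{\rm svt}\}.$$
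A *synthesizer* is a partial recursive $S:N\times\mathrm{SEQ}\to N$. Fix an effective list $S_0,S_1,\dots$ of all synthesizers, and a total recursive $s$ with $\phi_{s(k,i)}=\lambda\sigma\cdot S_k(i,\sigma)$.

Two published facts will be needed. A *locking sequence* for $\theta$ and $L$ is a sequence $\sigma$ from $L$ such that $W_{\theta(\sigma)}=L$ and $\theta(\sigma\wedge\tau)=\theta(\sigma)$ for all sequences $\tau$ from $L$.

**LEMMA 1A** (Blum and Blum, 1975; for totality see OSW86, Lemma 4.2.2B). *If $\theta$ identifies every recursive text for a nonempty r.e. set $L$, then there is a locking sequence for $\theta$ and $L$. If $\theta$ identifies every recursive text for every member of $\mathbf L\subseteq\mathrm{RE}$, then some total machine identifies $\mathbf L$.*

**LEMMA 1B** (Fulk, 1990; OSW88, Proposition 4C). *Every identifiable collection of languages is included in an identifiable collection $[i]$. Every identifiable subset of $\mathrm{RE}_{\rm svt}$ is included in an identifiable collection $[i]_{\rm svt}$.*

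We also use the recursion theorem with parameters and padding. For every total recursive $h$, it provides a strictly increasing total recursive $d$ with $W_{d(k)}=W_{h(\langle k,d(k)\rangle)}$ for all $k$.

## 2. Settings and Specifications

We consider four ways of describing a problem.

**DEFINITION 2A.** A *setting* is a row of the following table.

| Setting | $\mathbf D(i)$ | Admissible $i$ | Level $\ell$ |
|---|---|---|---|
| function | $[i]_{\rm svt}$ | all | 4 |
| language | $[i]$ | all | 3 |
| pure function | $[i]_{\rm svt}$ | members of SVT | 3 |
| decision | $\{\phi_j^{-1}(1) : j\in W_i\}$ | those with $\phi_j$ total and 0–1 valued for all $j\in W_i$ | 3 |

The last two are the *decidable* settings. A *problem* is a collection $\mathbf D(i)$ with $i$ admissible. The members of $W_i$ are the *entries* of $i$. Entry $j$ names the language $L_j$, which is $\phi_j^{-1}(1)$ in the decision setting and $W_j$ otherwise.

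The remaining definitions are relative to a setting.

**DEFINITION 2B.** A *design specification* $Q$ is a relation between machines and problems, read "$\theta$ meets $Q$ on $\mathbf L$." Let $X$ be a set of admissible descriptions.

(i) A problem is *$Q$-solvable* if some machine meets $Q$ on it.

(ii) $X$ is *$Q$-performable* if there is a synthesizer $S$ such that $\lambda\sigma\cdot S(i,\sigma)$ meets $Q$ on $\mathbf D(i)$ for all $i\in X$. When $Q$ is identification, we say *performable*.

(iii) $X$ is an *obstruction* for $Q$ if $X$ is performable, each problem described in $X$ is $Q$-solvable, and $X$ is not $Q$-performable.

(iv) $Q$ is *restrictive* if some identifiable problem is not $Q$-solvable.

(v) A *compiler* for $Q$ is a total recursive $c$ such that, for all $e$, $\phi_{c(e)}$ meets $Q$ on every problem that $\phi_e$ identifies.

Specifications usually quantify over all texts, so we measure their complexity through their arithmetical consequences.

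**DEFINITION 2C.** A set $T\subseteq N\times N$ is a *test* for $Q$ if $(e,i)\in T$ whenever $i$ is admissible and $\phi_e$ meets $Q$ on $\mathbf D(i)$.

(i) $T$ is *complete* if $\mathbf D(i)$ is $Q$-solvable whenever $i$ is admissible and $(e,i)\in T$ for some $e$.

(ii) $T$ *excludes* a problem $\mathbf U$ if it contains no pair $(e,i)$ with $i$ admissible and $\mathbf U\subseteq\mathbf D(i)$.

For example, let ID contain $(e,i)$ when $\phi_e$ identifies every recursive text for every member of $\mathbf D(i)$. That $\phi_a$ is a text for $L_j$ is a $\Pi_2$ statement, as is $W_j\in\mathrm{RE}_{\rm svt}$. That $\phi_e$ identifies this text is the conjunction of a $\Sigma_2$ statement (convergence) and a $\Pi_2$ statement (definedness, and correctness of any conjecture never abandoned). Hence ID is $\Pi_3$. By Lemma 1A it is a complete test for identification.

Many familiar constraints, such as consistency, conservatism, and monotonicity, are universal statements about finite data sequences. Their matrices are Boolean combinations of equations between conjectures and inclusions between r.e. sets, so they are $\Pi_3$. Conjoining such a constraint with ID gives a $\Pi_3$ test for identification under that constraint. The test is automatically complete if success is demanded only on recursive texts. Corollary 4A gives a case in which it is complete for all texts.

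**DEFINITION 2D.** For $z=\langle x,y\rangle$, put $z^n=\langle x,\langle n,y\rangle\rangle$, and call $n$ the *tag* of this number. Define $\sigma^n$, $L^n$, and $\mathbf L^n$ memberwise. A specification $Q$ is *stable* if there is a total recursive $r$ with the following property. Whenever $\mathbf L,\mathbf K$ are problems, $\mathbf L^n\subseteq\mathbf K$, and $\phi_e$ meets $Q$ on $\mathbf K$, the machine $\phi_{r(e,n)}$ meets $Q$ on $\mathbf L$.

The natural choice of $r$ runs $\phi_e$ on $\sigma^n$ and translates its conjecture $j$, in a one–one manner, into an index for $\{z\mid z^n\in W_j\}$. This preserves identification, consistency, reliability, conservatism, memory limitation, and set-drivenness.

**DEFINITION 2E.** In the function setting, every language is *plain* and there are no *fillers*. In the other settings, a language is plain if all its members have tag 0, and fillers are as follows.

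(i) In the language setting, the only filler is $N$.

(ii) In the decidable settings, $L$ is a filler if there are $b,k$ such that $W_k=L$, the members $\langle x,y\rangle$ of $L$ with $x<b$ have tag 0, and those with $x\ge b$ are exactly the numbers $\langle x,\langle 1,k\rangle\rangle$ for $x\geq b$.

A problem is *simple* if it consists of finitely many plain languages and any number of fillers.

Simple problems are finite in the function and language settings. Every filler contains a datum with nonzero tag, and any such datum yields an index for the filler.

## 3. Compactness

The following result shows that the failure of all machines on one problem forces the failure of all synthesizers on simple problems.

**PROPOSITION 3A.** *Fix a setting of level $\ell$. Suppose that a $\Pi_\ell$ test for $Q$ excludes a problem $\mathbf U$ whose members are plain. Then there is a recursive set $X$ of admissible descriptions such that*

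(i) *each problem described in $X$ consists of finitely many members of $\mathbf U$, together with fillers;*

(ii) *$X$ is not $Q$-performable.*

The proof uses the fact that a description can conceal which of its entries matter. Fix a one–one total recursive $g$ such that
$$W_{g(c,j)}=\{\langle x,y\rangle\in W_j\mid x\in W_c\}.$$

**LEMMA 3A.** *Let $u$ be admissible, let the members of $\mathbf D(u)$ be plain, and let $M\subseteq N\times N$ be $\Sigma_{\ell-1}$. There is a total recursive $m$ such that each $m(a)$ is admissible and $\mathbf D(m(a))$ is the union of*
$$\{L_j\in\mathbf D(u)\mid j\in W_u\text{ and }(a,j)\in M\}$$
*with a collection of fillers. In the function setting, every entry of $m(a)$ has the form $g(c,j)$ with $j\in W_u$.*

*Proof.* We give $m(a)$ an entry for each $j\in W_u$ and $p\in N$.

In the function setting, $M$ is $\Sigma_3$. Since totality is $\Pi_2$-complete, there is a total recursive $c$ such that $(a,j)\in M$ iff $W_{c(a,j,p)}=N$ for some $p$. Use the entry $g(c(a,j,p),j)$. If $W_{c(a,j,p)}=N$, it names $W_j$. Otherwise its language has no value at some argument, and so lies outside $\mathrm{RE}_{\rm svt}$.

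In the other settings, $M$ is $\Sigma_2$. Write $(a,j)\in M$ as $\exists p\,\forall x\,\rho(a,j,p,x)$, with $\rho$ recursive. Given $a,j,p$, let $b$ be the least $x$ at which $\rho$ fails, or $\infty$ if there is none. The relation $x<b$ is decidable uniformly in $a,j,p$.

In the language setting, the entry enumerates $W_j$, and also enumerates all of $N$ if it discovers that $b$ is finite. In the decidable settings, the entry names
$$\{\langle x,y\rangle\in L_j\mid x<b\}\ \cup\ \{\langle x,\langle1,k\rangle\rangle\mid x\ge b\},$$
where $k$ is an r.e. index for this very set, supplied uniformly by the recursion theorem. This set belongs to $\mathrm{RE}_{\rm svt}$ if $L_j$ does, and a decision procedure for $L_j$ yields one for it. In all three of these settings, the entry names $L_j$ when $b=\infty$ and a filler otherwise. ∎

*Proof of Proposition 3A.* Let $\mathbf U=\mathbf D(u)$. Write the test as
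$$(e,i)\in T\iff\forall v\,T'(e,i,v),$$
with $T'$ in $\Sigma_{\ell-1}$. The set
$$M=\{(\langle k,i\rangle,j)\mid(\forall v\le j)\,T'(s(k,i),i,v)\}$$
is also $\Sigma_{\ell-1}$. Take $m$ from Lemma 3A, and a strictly increasing total recursive $d$ with $W_{d(k)}=W_{m(\langle k,d(k)\rangle)}$. Let $X$ be the range of $d$. It is recursive, and its members are admissible.

Fix $k$, and put $i=d(k)$ and $e=s(k,i)$. If $(e,i)\in T$, then $(\langle k,i\rangle,j)\in M$ for all $j$. This gives $\mathbf U\subseteq\mathbf D(i)$, which is impossible because $T$ excludes $\mathbf U$.

Thus $(e,i)\notin T$, and $T'(e,i,v)$ fails for some $v$. Only entries $j<v$ are then selected by $M$, which proves (i). Moreover, since $T$ is a test, $\lambda\sigma\cdot S_k(i,\sigma)$ does not meet $Q$ on $\mathbf D(i)$. As $k$ was arbitrary, (ii) follows. ∎

Call $Q$ *hereditary* if a machine that meets $Q$ on a problem also meets it on every subproblem.

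**COROLLARY 3A.** *In the function setting, let $Q$ be hereditary, and suppose that "$\phi_e$ meets $Q$ on $\mathbf D(i)$" is $\Pi_4$. Then a problem is $Q$-solvable iff the set of descriptions of its finite subproblems is $Q$-performable.*

*Proof.* A machine for the whole problem gives a synthesizer that ignores its description. If there is no such machine, then the quoted relation is a test that excludes the problem, and Proposition 3A applies. ∎

The corollary covers, for example, behaviorally correct identification from canonical texts with a fixed finite bound on anomalies (compare Case and Smith, 1983), since success on a single function is then $\Sigma_3$. By Lemma 3A, every subset of $\mathrm{RE}_{\rm svt}$ with a $\Sigma_3$ index set is a problem. Whenever such a set is known to be unsolvable under a hereditary $\Pi_4$ criterion, synthesis already fails for its finite subsets.

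## 4. The Dichotomy

We come to the main result.

**THEOREM 4A.** *Fix a setting of level $\ell$. Suppose that $Q$ is stable, that $Q$ has a complete $\Pi_\ell$ test, and that every simple problem is $Q$-solvable. Then the following are equivalent.*

(a) *$Q$ is restrictive.*

(b) *$Q$ has a recursive obstruction whose problems are simple and are all identified by one machine.*

(c) *$Q$ has an r.e. obstruction.*

*In the function and language settings, these are also equivalent to each of the following.*

(d) *$Q$ has an obstruction.*

(e) *$Q$ has no compiler.*

*Proof.* Assume (a). Let $\mathbf V$ be an identifiable problem that is not $Q$-solvable. Then $\mathbf V^0$ is an identifiable problem with plain members. Let $T$ be a complete $\Pi_\ell$ test. Suppose that $(e,i)\in T$, with $i$ admissible and $\mathbf V^0\subseteq\mathbf D(i)$. Completeness makes $\mathbf D(i)$ $Q$-solvable, and stability then makes $\mathbf V$ $Q$-solvable, a contradiction. So $T$ excludes $\mathbf V^0$.

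Take $X$ from Proposition 3A. It is recursive and not $Q$-performable. Its problems are simple, hence $Q$-solvable. To identify all of them, run a total machine for $\mathbf V^0$ as long as all data have tag 0. If another tag appears, conjecture forever the filler that it reveals. This proves (b), and (b) implies (c).

Assume (c). Let $X$ be an r.e. obstruction, and let $S$ perform $X$. Put
$$\mathbf V=\bigcup_{i\in X}\mathbf D(i)^i.$$
Since $X$ is r.e., $\mathbf V$ is a problem. It is identifiable: read the tag $i$ from the first datum, apply $\lambda\sigma\cdot S(i,\sigma)$ to the untagged data, and translate each conjecture $j$ into an index for $(W_j)^i$. If some $\phi_e$ met $Q$ on $\mathbf V$, then the synthesizer $(i,\sigma)\mapsto\phi_{r(e,i)}(\sigma)$ given by stability would show $X$ to be $Q$-performable. So $\mathbf V$ is not $Q$-solvable, and (a) holds.

Now work in the function or language setting. Clearly (c) implies (d). If $c$ is a compiler and $S_k$ performs $X$, then $(i,\sigma)\mapsto\phi_{c(s(k,i))}(\sigma)$ shows $X$ to be $Q$-performable. Hence (d) implies (e).

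Finally, suppose that (a) fails. Let $\mathbf U_e$ be the collection of all languages that $\phi_e$ identifies, restricted to $\mathrm{RE}_{\rm svt}$ in the function setting. The collection $\bigcup_e(\mathbf U_e)^e$ is identifiable, again by reading the tag. By Lemma 1B it is included in an identifiable problem $\mathbf K$. Some $\phi_a$ meets $Q$ on $\mathbf K$. If $\phi_e$ identifies a problem $\mathbf L$, then $\mathbf L^e\subseteq\mathbf K$, so $\phi_{r(a,e)}$ meets $Q$ on $\mathbf L$. Thus $\lambda e\cdot r(a,e)$ is a compiler, and (e) fails. ∎

One specification illustrates both alternatives. A machine is *set-driven* if its value on $\sigma$ depends only on $\mathrm{rng}(\sigma)$.

**COROLLARY 4A.** *Set-driven identification has a compiler in the function setting. In the language setting it has a recursive obstruction consisting of descriptions of finite problems.*

*Proof.* The specification is stable. Given a finite problem, choose a finite set $F$ whose intersections with the members are distinct. Conjecturing according to $\mathrm{rng}(\sigma)\cap F$ solves the problem.

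Set-drivenness is $\Pi_2$, so its conjunction with ID is a $\Pi_3$ test. By Lemma 1A, a machine that passes this test has a locking sequence for each nonempty target. Being set-driven, it converges correctly on any text once the members of that sequence have appeared. So the test is complete.

For functions, the passage from $\theta$ to $\lambda\sigma\cdot\theta(\sigma^*)$ shows that the specification is not restrictive. For languages, some identifiable collection has no set-driven machine (Schäfer-Richter, 1984; Fulk, 1990), and Lemma 1B extends it to an identifiable problem. Apply Theorem 4A. ∎

## 5. Six Specifications and One Argument

This section takes place in the function setting. When a specification has a suitable $\Pi_3$ consequence, problems containing a single function suffice, and neither stability nor completeness is needed.

**DEFINITION 5A.** $Q$ is *divided by* a problem $\mathbf U$ if there is a relation $R$ between machines and members of $\mathrm{RE}_{\rm svt}$ such that

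(i) if $\theta$ meets $Q$ on $\{L\}$, then $R(\theta,L)$;

(ii) the set $\{(e,j)\mid W_j\in\mathrm{RE}_{\rm svt}\text{ and }R(\phi_e,W_j)\}$ is $\Pi_3$;

(iii) no machine bears $R$ to every member of $\mathbf U$.

**PROPOSITION 5A.** *Suppose that every one-element problem is $Q$-solvable, and that $Q$ is divided by an identifiable problem $[u]_{\rm svt}$. Then $Q$ has a recursive obstruction consisting of descriptions of one-element subproblems of $[u]_{\rm svt}$. All their entries have the form $g(c,j)$ with $j\in W_u$.*

*Proof.* Consider the pairs $(e,j)$ such that $j\in W_u$, $W_j\in\mathrm{RE}_{\rm svt}$, and $R(\phi_e,W_j)$ fails. They form a $\Sigma_3$ set, and every $e$ occurs in one of them. So there is a total function $w$, recursive in $\varnothing''$, that selects such a $j$ for each $e$.

Apply Lemma 3A to the $\Sigma_3$ set
$$M=\{(\langle k,i\rangle,j)\mid j=w(s(k,i))\},$$
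and choose $d$ as in the proof of Proposition 3A. Put $e=s(k,d(k))$. Then $\mathbf D(d(k))=\{W_{w(e)}\}$, and $\phi_e$ does not meet $Q$ on this problem. Hence the range of $d$ is not $Q$-performable. It is performed by a fixed machine for $[u]_{\rm svt}$. ∎

The hypothesis of Proposition 5A is the shared property that OSW88 asks for. It also covers their sixth specification, incomplete text.

**COROLLARY 5A.** *Each of directness, text-efficiency, consistency, reliability, memory limitation, and identification with incomplete text has a recursive obstruction in which every problem contains exactly one function.*

*Proof.* One-element problems are solvable in each case. A constant machine suffices, except for consistency and reliability. For these, keep a fixed correct index until it is contradicted. Thereafter conjecture an index for $\mathrm{rng}(\sigma)$, or the number $\mathrm{lh}(\sigma)$, respectively. It remains to give $R$ and $\mathbf U$. In each case, clause (ii) of Definition 5A follows by the quantifier count used for ID.

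*Text-efficiency.* This requires that no machine converge as early on all texts and earlier on some. Let $R(\theta,L)$ say that the value of $\theta$ on the empty sequence is an index for $L$. If this fails, a constant machine is strictly faster on $\{L\}$. Let $\mathbf U$ consist of any two functions.

*Incomplete text.* This requires success even when one datum is withheld. Let $R(\theta,L)$ say that $\theta$ converges to an index for $L$ on the canonical text with its first member deleted. Let $\mathbf U$ consist of two functions that differ only at 0.

*Consistency.* This requires $\mathrm{rng}(\sigma)\subseteq W_{\theta(\sigma)}$ for all $\sigma$. Let $\mathrm{RE}_{\rm si}$ represent the total functions whose least argument with value 1 is an index for them. This collection is identifiable, so by Lemma 1B it lies in an identifiable problem $\mathbf U$. Let $R(\theta,L)$ say that $\theta$ is consistent and identifies all recursive texts for $L$.

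Suppose that $\theta$ bears $R$ to all of $\mathbf U$. The sets $B_\sigma=\{z\mid\theta(\sigma\wedge z)=\theta(\sigma)\}$ are uniformly recursive. If $\sigma$ is a locking sequence for $L$, consistency gives $B_\sigma=L$. List SEQ as $\sigma_0,\sigma_1,\dots$. The recursion theorem gives a total 0–1 valued $\phi_a$ that is 0 below $a$, is 1 at $a$, and satisfies
$$\phi_a(a+1+m)=0\iff\langle a+1+m,0\rangle\notin B_{\sigma_m}.$$
Its graph lies in $\mathrm{RE}_{\rm si}$ and differs from every $B_\sigma$, contrary to Lemma 1A. (Compare OSW88, Proposition 7B.)

*Reliability.* This requires a total machine that never converges incorrectly on a text for a member of $\mathrm{RE}_{\rm svt}$. Use the same $\mathbf U$. Let $R(\theta,L)$ say that $\theta$ is total, never converges incorrectly on a canonical text, and identifies the canonical text for $L$.

Suppose that $\theta$ bears $R$ to all of $\mathbf U$. On input $\sigma$, conjecture $\theta(\sigma^*)$, padded with the number of mind changes that $\theta$ makes along $\sigma^*$. This machine is reliable and identifies $\mathrm{RE}_{\rm si}$. No such machine exists (Blum and Blum, 1975; OSW86, Corollary 4.6.1B).

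*Memory limitation.* This requires that $\theta(\sigma\wedge z)$ depend only on $\theta(\sigma)$ and $z$. We use this only where $\theta(\sigma)$ is defined, which is a $\Pi_2$ condition. Let $R(\theta,L)$ say that $\theta$ satisfies this condition and identifies all recursive texts for $L$. Let $C_E$ represent the function that is 0 on $E$ and 1 elsewhere, and put
$$\mathbf U=\{C_N\}\cup\{C_E\mid E\text{ finite}\}.$$
This problem is identifiable by enumeration.

Suppose that $\theta$ bears $R$ to all of $\mathbf U$. We adapt an argument from OSW88, Proposition 9A. Run $\theta$ on a recursive text for $C_N$ that repeats every member infinitely often, and let it have converged at $\sigma$. Then $\theta(\sigma\wedge z)=\theta(\sigma)$ for all $z\in C_N$. Let $E$ be the set of arguments mentioned in $\sigma$. Extend $\sigma$ to a recursive text $\sigma\wedge\tau\wedge t$ for $C_E$, where $\theta$ has converged at $\sigma\wedge\tau$. Choose an argument $q$ not mentioned in $\sigma\wedge\tau$, and delete all occurrences of $\langle q,1\rangle$ from $t$ to obtain $t'$. Then
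$$\sigma\wedge\langle q,0\rangle\wedge\tau\wedge t'$$
is a recursive text for $C_{E\cup\{q\}}$ on which $\theta$ converges to an index for $C_E$, a contradiction.

*Directness.* This requires that all conjectures be entries of the given description. Since it refers to the description, we pass through an auxiliary specification. By OSW88, Proposition 5D, there is an identifiable $\mathbf U=[u]_{\rm svt}$ that no total machine with values in $W_u$ identifies. Put $H=\{g(c,j)\mid c\in N,\ j\in W_u\}$, and let $Q$ be identification by a total machine with values in $H$. Let $R(\theta,L)$ say that $\theta$ is total, has values in $H$, and identifies the canonical text for $L$.

If $W_{g(c,j)}\in\mathrm{RE}_{\rm svt}$, then $W_{g(c,j)}=W_j$. So if $\theta$ bore $R$ to all of $\mathbf U$, replacing each conjecture $\theta(\sigma^*)=g(c,j)$ by $j$ would contradict the choice of $u$. The construction of Proposition 5A now gives a recursive, performable set of descriptions of one-element problems that is not $Q$-performable. All their entries lie in $H$, so the set is not performable directly. ∎

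The corollary yields Propositions 5C, 6C, 7B, 8B, 9A, and 10B of OSW88. Our descriptions have infinitely many entries, so it does not yield the bounds on the number of entries noted there after three of the proofs.

## 6. Decidable Descriptions

OSW88 gives positive results on SVT for five of the six specifications, but none for memory limitation. Proposition 3A settles the remaining case.

**PROPOSITION 6A.** *Identification with limited memory has a recursive obstruction included in* SVT.

We first dispose of the simple problems.

**LEMMA 6A.** *In each setting, every simple problem is identified by a total, memory-limited machine.*

*Proof.* Choose a finite set $F$ whose intersections with the plain members are distinct. The machine stores $\mathrm{rng}(\sigma)\cap F$ in its conjecture by padding. It conjectures the plain member having this intersection with $F$, or $N$ if there is none. Outside the function setting, the first datum with nonzero tag makes it conjecture the corresponding filler, with a pad recording that no further change is allowed. ∎

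*Proof of Proposition 6A.* Work in the pure function setting. Let $\mathbf U$ be the problem used for memory limitation in Corollary 5A. The conjunction of ID with the $\Pi_2$ condition used there is a $\Pi_3$ test. The argument given there is unaffected by tagging, so this test excludes $\mathbf U^0$. Take $X$ from Proposition 3A. Its problems are solvable with limited memory by Lemma 6A. It is performable because SVT is (OSW88, Proposition 4A). ∎

The same method applies to identification itself. Outside the pure function setting there is an unidentifiable problem with plain members. Use $\mathrm{RE}_{\rm svt}$ in the function setting, and otherwise the 0-tagged copy of Gold's (1967) collection consisting of $N$ and all finite sets. ID excludes this problem. Proposition 3A and Lemma 6A therefore show that the descriptions of identifiable problems are not performable. This recovers Proposition 4D and Corollary 3A of OSW88, along with the negative result of Kapur and Bilardi (1992) for lists of decision procedures.

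## 7. Exactness of the Levels

The complexity hypothesis of the main theorem cannot be relaxed by one level, or even dualized.

**PROPOSITION 7A.** *In the function and language settings, Theorem 4A becomes false if $\Pi_\ell$ is replaced by $\Sigma_\ell$, and hence also if it is replaced by $\Pi_{\ell+1}$.*

*Proof.* Let $\theta$ meet $Q$ on $\mathbf L$ when $\mathbf L$ is finite and $\theta$ identifies it. Then $Q$ is stable and restrictive, and all simple problems are $Q$-solvable. It has no obstruction, since a performable set of descriptions of finite problems is $Q$-performable.

The condition "$\mathbf D(i)$ is finite" is a complete test. In the language setting it reads
$$\exists n\,\forall j\,\bigl(j\in W_i\to(\exists k<n)\,W_j=W_k\bigr),$$
which is $\Sigma_3$. In the function setting, the antecedent also includes $W_j\in\mathrm{RE}_{\rm svt}$, and the condition is $\Sigma_4$. ∎

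The difference between the two levels is visible for a standard criterion. The collection $\{N\}\cup\{N-\{x\}\mid x\in N\}$ is not behaviorally correctly identifiable from text, since it violates the subset principle (see Baliga, Case, and Jain, 1999). Yet if $[i]$ is a finite subcollection, the conjecture
$$\mathrm{rng}(\sigma)\cup\bigcap\{W_j\mid j\in W_{i,\mathrm{lh}(\sigma)}\}$$
is eventually always correct on each text for a member of $[i]$. Indeed, the intersection eventually becomes a fixed cofinite subset of the target. So for behaviorally correct identification, Corollary 3A holds for functions but has no counterpart for languages.

## 8. Lists of Bounded Length

Lemma 3A uses infinitely many entries. When their number is bounded, a variant of the method measures exactly how far directness obstructs synthesis.

**DEFINITION 8A** (compare Pitt, 1989). A *randomized synthesizer* has access to an infinite sequence of fair coin tosses. It *performs $X$ directly with probability $p$* if the following holds for each $i\in X$ and each text $t$ for a member of $\mathbf D(i)$. With probability at least $p$, the machine it produces from $i$ identifies $t$ using only conjectures in $W_i$.

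Let $H_n=1+1/2+\cdots+1/n$. Guessing one of $n$ entries guarantees only probability $1/n$.

**PROPOSITION 8A.** *Let $n\ge1$. In both the function and language settings, $\{i\mid\mathrm{card}(W_i)=n\}$ is performable directly with probability $p$ iff $p\le1/H_n$.*

*Proof.* For sufficiency, choose $b\in\{1,\dots,n\}$ at random. Give $b=n$ probability $1/H_n$, and each $b<n$ probability $1/((b+1)H_n)$. Then choose $r$ uniformly from $\{1,\dots,b\}$, and wait for the $n$ entries to appear.

A *certificate* consists of a set $B$ of $b$ entries, a number $x_j$ for each entry $j\notin B$, and a number $v$. It *survives* $\sigma$ if, whenever $v\le v'\le\mathrm{lh}(\sigma)$, each $x_j$ belongs to exactly one of $W_{j,v'}$ and $\mathrm{rng}(\sigma[v'])$. Some certificate always survives, since $v$ may exceed $\mathrm{lh}(\sigma)$. On $\sigma$, the machine finds the least surviving certificate and conjectures the $r$th member of its set $B$.

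Suppose that exactly $k\ge1$ entries are correct for the target. If $b\ge k$, some certificate survives forever, and the machine settles on the least such certificate. Its set $B$ contains all $k$ correct entries. The probability of success is therefore at least
$$\frac1{H_n}\left(\frac kn+\sum_{b=k}^{n-1}\frac{k}{b(b+1)}\right)=\frac1{H_n}.$$

For necessity, let a randomized synthesizer be given, and let $q>1/H_n$ be rational. Let $t$ be the canonical text for $C_N$, the graph of the zero function. Let $\mu(i,j)$ be the probability that the machine produced from $i$ conjectures $j$ at some point of $t$ and makes no different conjecture later. For fixed $i$ these events are disjoint. They are $\Sigma_2$ classes of coin sequences, so the relation $a<\mu(i,j)$, for rational $a$, is r.e. in $\varnothing'$.

Consider the following procedure with oracle $\varnothing'$. Given $i$, wait for $n$ entries, sort them as $j_1<\dots<j_n$, and put $B=\{1,\dots,n\}$. While $B$ is nonempty, search for rationals $a_l<\mu(i,j_l)$, for $l\in B$, whose sum exceeds $q$. When they are found, remove from $B$ an $l$ with largest $a_l$. At that moment, before the removal, $\mu(i,j_l)>q/\mathrm{card}(B)$.

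The procedure cannot empty $B$, for then $\sum_l\mu(i,j_l)>qH_n>1$. So if $n$ entries appear, it stalls with $B\ne\varnothing$ and
$$\sum_{l\in B}\mu(i,j_l)\le q.$$

The statement that $l$ is never removed is $\Pi_2$ in $i,l$. Hence there is a total recursive $c$ such that it holds iff $W_{c(i,l)}=N$. By padding and the recursion theorem, choose $i$ with exactly $n$ entries $j_1<\dots<j_n$, where
$$W_{j_l}=\{\langle x,0\rangle\mid x\in W_{c(i,l)}\}.$$
The entries naming $C_N$ are exactly those with $l$ in the final set $B$. Thus $C_N\in\mathbf D(i)$ in both settings, and the probability of direct success on $t$ is at most $q$. Since $q>1/H_n$ was arbitrary, the proposition follows. ∎

The harmonic sum arises here much as it does in the randomized lower bound for uniform task systems (Borodin, Linial, and Saks, 1992).

## 9. Concluding Remarks

For specifications within the scope of Theorem 4A, no separate study of synthesizers is needed to decide whether an r.e. obstruction exists. In the function and language settings, either a compiler enforces the specification without seeing a description, or synthesis fails on a recursive set of descriptions of finite problems.

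OSW88 also proposes classifying description functions by their transparency. The greatest $\ell$ for which Theorem 4A holds is one invariant for this purpose. It is 3 for $[\cdot]$ and 4 for $[\cdot]_{\rm svt}$. We have not determined it for the decidable settings, where our equivalence also concerns only r.e. obstructions. Nor have we determined the optimal probability in Section 8 for languages when conjectures outside the list are allowed.
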